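# Minimal Indices Determine the Order of Two-Parameter Descriptor Realizations up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

The size of a matrix dilation or of a linear fractional model reflects the number of multiplications by uncertain parameters used to represent a given matrix. For every rational matrix in two commuting parameters, the least such number over all descriptor realizations is shown to lie between $\Lambda/16$ and $14\Lambda$. Here, $\Lambda$ is the least degree sum of a right fraction description plus that of a left one. A realization meeting the upper bound is found with a number of arithmetic operations polynomial in the size and the degree of the matrix. It may be singular on a curve, and it gives an ordinary linear fractional model about any nominal point off that curve. The lower bound extends to any fixed number of parameters, with a constant depending on that number. Consequently, for a fixed number of parameters, a shortest Steiner arborescence gives a smallest dilation of a set of monomials up to a logarithmic factor. For polynomial matrices in two parameters, the singularities can be removed at the cost of a logarithmic factor and an additive term proportional to the degree times the number of columns. This logarithmic factor is unavoidable.

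**Keywords:** robust semidefinite programming, matrix dilation, linear fractional transformations, two-dimensional systems, minimal realization, minimal indices, rectilinear Steiner trees.

## 1. Introduction

Many methods for robust semidefinite programming (robust SDP) and robust control first rewrite a nonlinear dependence on uncertain parameters as an affine dependence of a larger matrix. Linear fractional transformations (LFTs), their descriptor versions [10], and matrix dilations [14] are all of this kind. The size of the larger matrix determines the size of the resulting linear matrix inequalities (LMIs). Oishi and Isaka [15] reduced this size by connecting the exponents of a sparse constraint with a rectilinear Steiner arborescence. Their result is an upper bound. It leaves open how small a representation can be when arbitrary rational functions and cancellations are allowed.

This is the minimal realization problem of multidimensional systems theory. For one parameter, the minimal order is the McMillan degree, which equals the degree sum of a minimal polynomial basis in the sense of Forney [9]. A complete theory also exists for noncommuting parameters [1, 3]. For two commuting parameters, the problem goes back to the 1970s [17, 13, 7], and the Kalman reduction fails; see [2]. Minimal orders are known for special classes, such as rational inner functions on the bidisk [11]. Boralevi et al. [5] determined, up to constants, the size of a determinantal representation that works uniformly for all polynomials of a given degree. For an individual matrix, there are procedures for constructing and reducing realizations, for example [19, 20]. To our knowledge, none is guaranteed to come within a constant factor of the minimum.

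In this paper, we determine the minimal descriptor order of every two-parameter rational matrix up to an absolute constant. The idea comes from reading [15] in reverse. If realizing monomials amounts to building a Steiner tree, then a general matrix should have a counterpart of the minimum spanning tree, which is easy to compute and nearly optimal. Minimal polynomial bases turn out to be this counterpart. We insert their vectors in order of increasing degree, as Kruskal's algorithm [12] inserts edges, and obtain a realization whose order is proportional to their degree sum. The matching lower bound follows from a multivariate inequality analogous to the index sum theorem for matrix pencils [6].

A descriptor realization may be singular at some parameter values, whereas the dilations of [15] are regular everywhere. We therefore also bound the price of regularity for polynomial matrices. An example shows that this price can be logarithmic even when regularity is required at only one prescribed point.

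Section 2 gives the definitions and the main theorem. Sections 3 and 4 prove the upper and the lower bound. Section 5 applies the results to matrix dilations, Section 6 gives the example, and Section 7 concludes the paper.

We write $\theta=(\theta_1,\dots,\theta_p)$ for the parameters and $\mathbb K=\mathbb R(\theta)$ for the field of rational functions. Subspaces of $\mathbb K^n$ and ranks of rational matrices are taken over $\mathbb K$ unless stated otherwise. The annihilator of a subspace $\mathcal G$ under the pairing $u^{\mathrm T}v$ is $\mathcal G^\perp$. The degree of a polynomial matrix is the largest total degree of its entries. A real matrix means a constant one.

## 2. Matrix dilations and descriptor realizations

We first describe the dilations under consideration. Let $F$ be a $q\times m$ polynomial matrix. A *dilation of $F$ of size $s$* consists of an $s\times m$ rational matrix $M$ with top block $I_m$ and an $s\times(s-m)$ affine matrix $H$ of full column rank such that

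$$M^{\mathrm T}H=O,\qquad F=\Gamma M\quad\text{for some real matrix }\Gamma .$$

It is *regular at* $\theta^\circ\in\mathbb R^p$ if $M$ has no pole there and $H(\theta^\circ)$ has full column rank. It is a *polynomial dilation* if $M$ is polynomial and it is regular at every real point.

Consider a robust constraint $L(x,\theta)=L_0(\theta)+\sum_i x_iL_i(\theta)\succeq O$ of size $m$, and let $F$ be the matrices $L_i$ stacked vertically. A polynomial dilation of $F$ gives $L(x,\theta)=\Gamma(x)M(\theta)$ with $\Gamma(x)$ affine. Put

$$G(x):=[I_m\ \ O]^{\mathrm T}\Gamma(x)+\Gamma(x)^{\mathrm T}[I_m\ \ O],$$

so that $M^{\mathrm T}GM=2L$. The constraint then holds on a polytope if, for some real $W$, the LMI $G(x)+H(\theta)W^{\mathrm T}+WH(\theta)^{\mathrm T}\succeq O$ holds at every vertex. This is the approximation used in [14, 15], and its LMIs have size $s$. As in [15], the data occupy only the first block row and column of $G$.

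We now turn to the more general notion. A *descriptor realization of order $N$* of a subspace $\mathcal G\subseteq\mathbb K^n$ is an expression

$$\mathcal G=\{w\mid Cw+(A+B\Delta(\theta))\xi=0\ \text{ for some }\xi\in\mathbb K^N\}.\tag{1}$$

Here, $A,B,C$ are real and $\Delta(\theta)$ is an $N\times N$ diagonal matrix whose diagonal entries are taken from $\theta_1,\dots,\theta_p$. The least possible $N$ is denoted by $\operatorname{ord}\mathcal G$. For a $q\times m$ rational matrix $F$, we put

$$\mathcal G_F:=\{(u,Fu)\mid u\in\mathbb K^m\},\qquad \operatorname{ord}F:=\operatorname{ord}\mathcal G_F .$$

Call a scalar equation $\eta=(\theta_i-c)\xi$ with $c\in\mathbb R$ a *multiplication*. Suppose a subspace is defined by real linear equations and $N$ multiplications, with any number of auxiliary unknowns. Then its order is at most $N$, because the surplus unknowns can be eliminated over $\mathbb R$. For example, a dilation satisfies $\operatorname{im}M=\ker H^{\mathrm T}$, and the equation $H^{\mathrm T}\zeta=0$ takes at most $p(s-m)$ multiplications. Hence every dilation of $F$ satisfies

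$$\operatorname{ord}F\le p(s-m).\tag{2}$$

**Lemma 1.**

(a) *$\operatorname{ord}\mathcal G^\perp=\operatorname{ord}\mathcal G$.*

(b) *Taking the image or the inverse image under a real matrix does not increase the order.*

(c) *Every LFT*
$$F(\theta)=D_0+C_0\Delta(\theta-\theta^\circ)\,[I_N-A_0\Delta(\theta-\theta^\circ)]^{-1}B_0\tag{3}$$
*with real coefficient matrices has $N\ge\operatorname{ord}F$. Equality is attainable for every $\theta^\circ$ outside the zero set of some nonzero polynomial.*

*Proof.* A vector $w^*$ annihilates (1) if and only if $[w^{*\mathrm T}\ \ 0]$ lies in the row space of $[C\ \ A+B\Delta]$. This means that $w^*=C^{\mathrm T}\eta$ and $A^{\mathrm T}\eta+\Delta B^{\mathrm T}\eta=0$ for some $\eta$. These equations take $N$ multiplications, and (a) follows by symmetry. Statement (b) only adds real linear equations.

The LFT (3) takes $N$ multiplications. Conversely, take a minimal realization of $\mathcal G_F$ and write $Cw=C_uu+C_vv$. The matrix $A+B\Delta$ has full column rank, since otherwise one coordinate of $\xi$ could be set to zero. As $u=0$ forces $v=0$, the matrix $[C_v\ \ A+B\Delta]$ also has full column rank. Keep $q+N$ equations for which it is nonsingular. They determine $(v,\xi)$ from $u$. If their determinant is nonzero at $\theta^\circ$, solving

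$$C_vv+(A+B\Delta(\theta^\circ))\xi=-C_uu-B\Delta(\theta-\theta^\circ)\xi$$

for the unknowns on the left gives (3). □

For $p=2$, the expression (3) is a Roesser model [17] about the nominal point $\theta^\circ$.

We next define the quantity to be compared with the order. Let $k_r(\mathcal G)$ be the codimension in $\mathcal G$ of the span of its polynomial vectors of degree at most $r$, and put

$$\delta(\mathcal G):=\sum_{r\ge0}k_r(\mathcal G).$$

Every polynomial basis of $\mathcal G$ has at least $k_r(\mathcal G)$ vectors of degree greater than $r$. A basis chosen greedily by degree has exactly that many for every $r$. We call it a *minimal basis*, and its degrees the *minimal indices*, following [9]. Thus $\delta(\mathcal G)$ is the least degree sum of a polynomial basis. Only independence over $\mathbb K$ is required; the basis need not generate the module of polynomial vectors in $\mathcal G$.

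Polynomial bases of $\mathcal G_F$ and $\mathcal G_F^\perp$ correspond to right and left fraction descriptions of $F$, respectively. We put

$$\Lambda(F):=\delta(\mathcal G_F)+\delta(\mathcal G_F^\perp).$$

The main result is the following.

**Theorem 2.** *Let $F$ be a $q\times m$ rational matrix in two parameters. Then*

$$\tfrac1{16}\Lambda(F)\le\operatorname{ord}F\le14\,\Lambda(F).\tag{4}$$

*Suppose the entries of $F$ are given as quotients of polynomials of degree at most $d$. Then a descriptor realization of order at most $14\Lambda(F)$ can be computed with a number of arithmetic operations and zero tests polynomial in $q$, $m$, and $d$.*

By Lemma 1(c), the lower bound applies to LFTs about every nominal point. The upper bound applies about every nominal point outside an algebraic curve. No genericity of $F$ is assumed.

## 3. A realization of nearly minimal order

In this section, $p=2$. We approach a subspace $\mathcal G\subseteq\mathbb K^n$ from inside and outside at the same time. The intermediate object is a subspace $\mathcal R\subseteq\mathbb K^n\times\mathbb K^\kappa$ of pairs $(w,z)$. We call the $\kappa$ coordinates of $z$ *ports* and put

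$$\mathcal R^-:=\{w\mid(w,0)\in\mathcal R\},\qquad \mathcal R^+:=\{w\mid(w,z)\in\mathcal R\text{ for some }z\}.$$

The next lemma is the key step. Its cost depends on the number of ports but not on $n$, because the multiplications already present are reused.

**Lemma 3.** *Each of the following operations increases $\operatorname{ord}\mathcal R$ by at most $(3k+\kappa)r$.*

(a) *Imposing $\rho w=0$, where $\rho$ is a $k\times n$ polynomial matrix of degree at most $r$ that vanishes on $\mathcal R^-$.*

(b) *Adding to $\mathcal R$ the span of $(g_1,0),\dots,(g_k,0)$, where $g_1,\dots,g_k\in\mathcal R^+$ are polynomial vectors of degree at most $r$.*

*Proof.* (a) Write a minimal realization of $\mathcal R$ as $P(\theta)\zeta=0$, where $\zeta=(w,z,\xi)$ and $P$ is affine. Let $Z$ be the real matrix with $Z\zeta=z$. By assumption, $[\rho\ \ O\ \ O]$ vanishes on $\ker P\cap\ker Z$. Hence

$$[\rho\ \ O\ \ O]=\sigma P+\tau Z\tag{5}$$

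for some rational matrices $\sigma$ and $\tau$. Choose a point $\theta^\circ$ where they have no pole. Let $\hat\sigma$ and $\hat\tau$ consist of the terms of degree less than $r$ in their Taylor series at $\theta^\circ$. The matrix

$$\rho_1:=[\rho\ \ O\ \ O]-\hat\sigma P-\hat\tau Z$$

has degree at most $r$ and, by (5), vanishes to order at least $r$ at $\theta^\circ$. It is therefore homogeneous of degree $r$ in $(X,Y):=\theta-\theta^\circ$. Write

$$\rho_1=\sum_{i=0}^rX^iY^{r-i}U_i,\qquad \hat\tau=\sum_{i+j<r}X^iY^jT_{ij}$$

with real $U_i$ and $T_{ij}$. Whenever $P\zeta=0$, we have

$$\rho w=\sum_{j=0}^rY^jv_j,\qquad v_j:=\sum_iT_{ij}X^iz\quad(j<r),\qquad v_r:=\sum_{i=0}^r(X/Y)^iU_i\zeta .$$

The vectors $X^iz$ take at most $\kappa r$ multiplications. Horner's rule gives $v_r$ with $kr$ scalar products by $X/Y$. Each takes two multiplications, since $a=(X/Y)b$ is equivalent to $Ya=Xb$. Horner's rule in $Y$ takes $kr$ more. All new unknowns are determined by $\zeta$, so setting the result to zero imposes exactly $\rho w=0$.

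(b) The annihilator of the enlarged space is obtained from $\mathcal R^\perp$ by imposing $g_i^{\mathrm T}w^*=0$ for all $i$. These rows vanish on $(\mathcal R^\perp)^-=(\mathcal R^+)^\perp$. Apply (a) and Lemma 1(a). □

The number of ports can be kept equal to the dimension that remains undecided.

**Lemma 4.** *The number of ports can be reduced to $\dim\mathcal R^+-\dim\mathcal R^-$ without changing $\mathcal R^-$ or $\mathcal R^+$ and without increasing the order.*

*Proof.* Let $\mathcal Z^+$ be the projection of $\mathcal R$ to the ports and let $\mathcal Z^-:=\{z\mid(0,z)\in\mathcal R\}$. Computing $\dim\mathcal R$ from the two projections gives

$$\dim\mathcal Z^+-\dim\mathcal Z^-=\dim\mathcal R^+-\dim\mathcal R^-.$$

If $\kappa$ exceeds this number, then $\mathcal Z^-\ne\{0\}$ or $\mathcal Z^+\ne\mathbb K^\kappa$. In the first case, choose a port that is nonzero on some vector of $\mathcal Z^-$, constrain it to be zero, and delete it. In the second case, some port is a linear combination of the others on $\mathcal Z^+$, and we project it away. Both operations preserve $\mathcal R^\pm$, and Lemma 1(b) applies to both. Repeat as long as necessary. □

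**Proposition 5.** *For $p=2$, every subspace $\mathcal G\subseteq\mathbb K^n$ satisfies*
$$\operatorname{ord}\mathcal G\le14\,[\delta(\mathcal G)+\delta(\mathcal G^\perp)].$$

*Proof.* Take minimal bases of $\mathcal G$ and $\mathcal G^\perp$, which have $n$ vectors in total. Start with $\mathcal R=\{(w,w)\mid w\in\mathbb K^n\}$, which has order zero and $n$ ports. We process the basis vectors in stages and maintain the following properties:

- $\mathcal R^-$ is the span of the processed vectors of $\mathcal G$;
- $\mathcal R^+$ is the annihilator of the processed vectors of $\mathcal G^\perp$;
- the number of ports is the number of unprocessed vectors.

In particular, $\mathcal R^-\subseteq\mathcal G\subseteq\mathcal R^+$.

At stage $j=0,1,2,\dots$, we process all remaining vectors of degree at most $r_j:=2^j-1$. We impose those of $\mathcal G^\perp$ by Lemma 3(a), which leaves $\mathcal R^-$ unchanged. We then add those of $\mathcal G$ by Lemma 3(b), which leaves $\mathcal R^+$ unchanged. The inclusions above supply the hypotheses of both operations. Finally, Lemma 4 restores the third property. After the last stage, there are no ports and $\mathcal R=\mathcal G$.

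Suppose that stage $j$ starts with $\kappa$ unprocessed vectors and processes $k$ of them. It increases the order by at most $(3k+2\kappa)r_j$. Charge this cost to the vectors counted by $k$ and $\kappa$. A vector of degree zero pays nothing. A vector of degree $\lambda\ge1$ processed at stage $j$ has $\lambda\ge2^{j-1}$ and pays in total

$$3r_j+2(r_0+\dots+r_j)\le7\cdot2^j\le14\lambda .$$

Summation over the basis vectors completes the proof. □

**Remark 6.** Proposition 5 fails for $p\ge3$ with any constant. A scalar polynomial of degree $d$ has $\Lambda=2d$. However, a scalar LFT (3) has only $(N+1)^2+p$ real coefficients, so almost every such polynomial needs $(N+1)^2+p\ge\binom{d+p}{p}$. Compare [5]. □

## 4. A lower bound on the order

For a pencil in one parameter, the minimal indices of the kernel sum to at most the rank. This follows from the Kronecker form, or from the index sum theorem [6]. Its arithmetic counterpart is the Bombieri–Vaaler form of Siegel's lemma [4]. We prove that the inequality survives, up to a constant, for any fixed number of parameters. Put

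$$c_p:=p(p-1)2^p,$$

so that $c_2=8$.

**Theorem 7.** *Let $P(\theta)$ be an affine matrix of rank $b$ in $p\ge2$ parameters. Then $\delta(\ker P)\le c_pb$.*

Counting dimensions at a single degree gives only $k_r=O(b/r)$, and summing these bounds loses a logarithmic factor. The proof below shows that the contributions of all scales of degree add up within one quantity bounded by $b$.

*Proof.* We may assume $b\ge1$. Delete rows so that $P$ has $b$ rows. Write $k_r:=k_r(\ker P)$ and $k:=\dim\ker P$.

We first normalize $P$. Homogenize it to $\sum_{i=0}^p\theta_iP_i$. Kernel vectors of degree at most $r$ correspond to homogeneous kernel vectors of degree $r$, and the correspondence preserves linear independence. Hence an invertible linear substitution of $\theta_0,\dots,\theta_p$ does not change $k_r$. We may therefore assume that $P_p$ has rank $b$. After setting $\theta_0=1$ and applying real row and column operations, we have

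$$P=[\,\theta_pI_b-T(y)\quad -D(y)\,],\qquad y:=(\theta_1,\dots,\theta_{p-1}),$$

with $T$ and $D$ affine.

For $v=\sum_lv_l(y)\theta_p^l\in\mathbb R[\theta]^k$, define

$$\varphi(v):=\sum_lT^lDv_l\in\mathbb R[y]^b .$$

This map is $\mathbb R[y]$-linear. Moreover,

$$Dv-\varphi(v)=(\theta_pI-T)u,\qquad u:=\sum_l\sum_{i<l}\theta_p^{\,l-1-i}T^iDv_l,$$

and $\deg u\le\deg v$. Thus $\varphi(v)=0$ implies $(u,v)\in\ker P$. Consequently,

$$\dim_{\mathbb K}\operatorname{span}\{v\mid\varphi(v)=0,\ \deg v\le r\}\le k-k_r.\tag{6}$$

For an integer $t\ge1$, let $E_t$ be the real space of all $v$ such that each $v_l$ has degree at most $t-2-l$ in each variable $y_i$. In particular, $v_l=0$ for $l>t-2$. Elements of $\varphi(E_t)$ have degree at most $t-1$ in each $y_i$, and so

$$e_t:=\dim_{\mathbb R}\varphi(E_t)\le b\,t^{p-1}.\tag{7}$$

We claim that, with $r(t):=(p-1)(2t-2)$,

$$e_{2t}\ge2^{p-1}e_t+k_{r(t)}\,t^p/p.\tag{8}$$

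Let $E'$ consist of the $v\in E_{2t}$ with $v_l=0$ for $l\ge t-1$. It contains $y^{t\varepsilon}E_t$ for each $\varepsilon\in\{0,1\}^{p-1}$. The images of these $2^{p-1}$ spaces under $\varphi$ involve disjoint sets of monomials. Hence $\dim_{\mathbb R}\varphi(E')\ge2^{p-1}e_t$.

Next, let $\mathcal L\subseteq\mathbb R(y)^k$ be the span of the leading coefficients, with respect to $\theta_p$, of the nonzero vectors in $E_{2t}\cap\ker\varphi$. Vectors whose leading coefficients are independent over $\mathbb R(y)$ are independent over $\mathbb K$, as a maximal minor shows. Elements of $E_{2t}$ have degree at most $r(t)$, so (6) gives $\dim\mathcal L\le k-k_{r(t)}$. We can therefore choose a set $\mathcal I$ of $k_{r(t)}$ coordinates that supports no nonzero vector of $\mathcal L$.

Let $E''$ consist of the $v\in E_{2t}$ that are supported on $\mathcal I$ and have $v_l=0$ for $l\le t-2$. Then

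$$\dim_{\mathbb R}E''=k_{r(t)}\sum_{j=1}^tj^{p-1}\ge k_{r(t)}\,t^p/p .$$

If $v'\in E'$ and $0\ne v''\in E''$, the leading coefficient of $v'+v''$ is that of $v''$. It does not belong to $\mathcal L$, so $\varphi(v'+v'')\ne0$. Hence $e_{2t}\ge\dim_{\mathbb R}\varphi(E')+\dim_{\mathbb R}E''$, which proves (8).

Divide (8) by $(2t)^{p-1}$ and sum over $t=1,2,4,\dots$. The terms $e_t/t^{p-1}$ telescope, and (7) gives

$$\sum_tt\,k_{r(t)}\le p\,2^{p-1}b .$$

The sequence $k_r$ is nonincreasing, $r(1)=0$, and $r(2t)-r(t)=2(p-1)t$. Therefore

$$\sum_{r\ge0}k_r\le2(p-1)\sum_tt\,k_{r(t)}\le c_pb.\qquad\square$$

**Corollary 8.** *For $p\ge2$, both $\delta(\mathcal G)$ and $\delta(\mathcal G^\perp)$ are at most $c_p\operatorname{ord}\mathcal G$.*

*Proof.* Take a minimal realization (1). Let $Q$ be a real matrix with $\ker Q=\operatorname{im}C$, and let $C^\dagger$ be the pseudoinverse of $C$. Put $P:=Q(A+B\Delta)$ and let $b$ be its rank. Then $\mathcal G$ is spanned by the real vectors in $\ker C$ and the vectors $C^\dagger(A+B\Delta)\xi$, where $\xi$ runs through the $N-b$ vectors of a minimal basis of $\ker P$. Hence

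$$\delta(\mathcal G)\le c_pb+(N-b)\le c_pN .$$

Lemma 1(a) gives the statement for $\mathcal G^\perp$. □

*Proof of Theorem 2.* Proposition 5 and Corollary 8 give (4). It remains to count operations. Put $n:=m+q$. Clearing denominators shows that all minimal indices of $\mathcal G_F$ and $\mathcal G_F^\perp$ are at most $nd$. For each $r\le nd$, the polynomial vectors of degree at most $r$ in these spaces are the solutions of a real linear system of polynomial size. The rank of a polynomial matrix in two variables is its largest rank on a square integer grid whose side exceeds the degrees of its minors. Thus the greedy choice of minimal bases takes polynomially many operations.

In Lemma 3, choose a grid point $\theta^\circ$ where the matrix formed by stacking $P$ and $Z$ attains its rank over $\mathbb K$, and choose a maximal submatrix nonsingular there. Its inverse gives a solution of (5) without a pole at $\theta^\circ$. The required Taylor coefficients come from the Neumann series. The choices in Lemma 4 are rank tests, and Lemma 1(a) is explicit. There are $O(\log(nd+2))$ stages. All intermediate realizations have order at most $14n^2d$, and have polynomial size once equations dependent over $\mathbb R$ are discarded. □

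## 5. Consequences for the matrix-dilation approach

We first return to the setting of [15]. Let $S\subset\mathbb Z_+^p$ be a finite set containing the origin and at least one other point. Let $F_S$ be the matrices $\theta^\alpha I_m$, $\alpha\in S$, stacked vertically. A dilation of $F_S$ serves every $m\times m$ constraint with support $S$.

A rectilinear Steiner arborescence for $S$ is a tree in the integer grid that joins the origin to each point of $S$ by a coordinatewise nondecreasing path [16]. One with vertex set $V$ gives a polynomial dilation of $F_S$ of size $m|V|$ [15]. Let $\operatorname{st}(S)$ be the length of a shortest tree in the grid containing $S$, with no restriction on directions.

**Theorem 9.** *For $p\ge2$,*

$$\frac{m\operatorname{st}(S)}{2c_p}\le\operatorname{ord}F_S\le m\operatorname{st}(S).$$

*Moreover, if $V$ is the vertex set of a shortest rectilinear Steiner arborescence for $S$, then every dilation of $F_S$ of size $s$ satisfies*

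$$m(|V|-1)\le4p\,c_p\lceil\log_2|S|\rceil\,(s-m).$$

*Proof.* Attach an unknown $\zeta_\alpha\in\mathbb K^m$ to each vertex of a shortest tree. Impose $\zeta_\beta=\theta_i\zeta_\alpha$ on each edge for which $\beta-\alpha$ is the $i$th unit vector. This gives the upper bound on the order.

Put $\mathcal S:=(\operatorname{im}F_S)^\perp$, which has dimension $m(|S|-1)$. Lemma 1(b) and Corollary 8 give $\delta(\mathcal S)\le c_p\operatorname{ord}F_S$. A polynomial vector $(h_\alpha)\in\mathcal S$ satisfies $\sum_\alpha\theta^\alpha h_\alpha=0$. Comparing coefficients shows that it is a real combination of two-term relations $\theta^\beta\theta^\alpha-\theta^{\beta'}\theta^{\alpha'}=0$ of no larger degree, each in one of the $m$ coordinates. If the degree is at most $r$, then $\|\alpha-\alpha'\|_1\le2r$.

Let $\gamma_j$ be the number of components of the graph on $S$ that joins points at $\ell_1$-distance at most $j$. The relations just described span a space of dimension at most $m(|S|-\gamma_{2r})$. Hence $k_r(\mathcal S)\ge m(\gamma_{2r}-1)$. By Kruskal's algorithm, a minimum spanning tree of $S$ has length $\mu=\sum_{j\ge0}(\gamma_j-1)$. Therefore

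$$m\operatorname{st}(S)\le m\mu\le2\delta(\mathcal S)\le2c_p\operatorname{ord}F_S.\tag{9}$$

The last assertion uses a standard halving argument; compare [16]. List $S$ along a walk around the spanning tree, so that the consecutive distances sum to at most $2\mu$. Split the list into halves recursively, and call the coordinatewise minimum of a sublist its corner. Join the corner of each sublist to the corners of its two halves by nondecreasing paths. The total length of these two paths is the distance between the latter two corners, which is at most the sum of the consecutive distances in the sublist. Each of the $\lceil\log_2|S|\rceil$ levels thus costs at most $2\mu$. The union of the paths contains an arborescence for $S$. Now use (9) and (2). □

For fixed $p$, therefore, nonmonomial entries in $M$ and cancellations among them improve on a shortest arborescence by at most a logarithmic factor. This holds uniformly in the degree and in $m$.

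For two parameters, we can also construct polynomial dilations without any sparsity assumption.

**Theorem 10.** *Let $F$ be a $q\times m$ polynomial matrix of degree $d\ge1$ in two parameters. Every dilation of $F$ has $s-m\ge\frac12\operatorname{ord}F$, and there is a polynomial dilation with*

$$s-m\le(26+24\log_2q)\operatorname{ord}F+17md .$$

To prepare the proof, define a *chain of length $\ell$* to be a list of polynomial rows in $\mathbb R[\theta]^{1\times m}$ of the following kind. It begins with the $m$ unit rows and continues with $\ell$ rows, each a combination of earlier rows with affine coefficients. Compare the spaces connected to $1$ in [5]. The chain *produces* any matrix whose rows are real combinations of its rows.

A chain producing $F$ gives a polynomial dilation of size $m+\ell$. Indeed, its rows form $M$, and its recursions form $H^{\mathrm T}$, whose last $\ell$ columns are unit lower triangular.

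Suppose a chain produces a matrix $Y$ with $k$ rows, and let $\Phi$ be a $k'\times k$ polynomial matrix of degree at most $t$. Appending $\theta_1Y,\dots,\theta_1^tY$ and then using Horner's rule in $\theta_2$ produces $\Phi Y$. This takes at most

$$(k+k')t\tag{10}$$

further rows, each of degree at most $t+\deg Y$.

The next lemma reduces the number of rows to be produced, at the expense of a scalar denominator. Its proof adapts the maximal-rank argument of Flanders [8].

**Lemma 11.** *Let $\mathcal W$ be a finite-dimensional real space of polynomial rows. Suppose that any $k$ of its elements satisfy a nontrivial linear relation with polynomial coefficients of degree at most $t$. Then there are $y_1,\dots,y_k\in\mathcal W$ and a nonzero polynomial $a$ of degree at most $t$ with the following property: for every $w\in\mathcal W$, the row $aw$ is a combination of $y_1,\dots,y_k$ with polynomial coefficients of degree at most $t$.*

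*Proof.* Choose $y_1,\dots,y_k$ to maximize the rank of the real linear map $(a_1,\dots,a_k)\mapsto\sum_ia_iy_i$ on polynomials of degree at most $t$. Take a nonzero element $(a_i)$ of its kernel, say with $a:=a_1\ne0$. Suppose that $aw$ is outside the image, and replace $y_1$ by $y_1+\epsilon w$. For $\epsilon\ne0$, the new image contains $aw$. For small $\epsilon$, this row and the perturbed vectors of a basis of the old image remain independent. This contradicts maximality. □

The denominator can then be removed cheaply. This is an elimination of divisions in the spirit of Strassen [18], but in two variables the cost is only additive.

**Lemma 12.** *Let $p=2$, let $Y$ be a polynomial matrix, and let $c$ be a nonzero polynomial. If a chain of length $\ell$ with rows of degree at most $e$ produces $cY$, then a chain of length at most $\ell+me$ produces $Y$.*

*Proof.* We may assume that $c$ is not constant. Linear changes of the parameters preserve chains, so we may also assume that $c$ is monic in $\theta_1$ of degree $\deg c$. For a row $u$, let $[u]$ be its quotient on division by $c$ with respect to $\theta_1$. The map $u\mapsto[u]$ is $\mathbb R[\theta_2]$-linear and vanishes on the unit rows. The difference $[\theta_1u]-\theta_1[u]$ is the coefficient of $\theta_1^{\deg c-1}$ in the remainder of $u$. It depends only on $\theta_2$ and has degree at most $\deg u$.

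Start a new chain with $I_m,\theta_2I_m,\dots,\theta_2^eI_m$, and continue with the quotients of the $\ell$ later rows of the old chain. By the preceding observations, this is a chain. It produces $[cY]=Y$. □

*Proof of Theorem 10.* The lower bound is (2). Put $N:=\operatorname{ord}F$ and let $\mathcal W_0$ be the real span of the rows of $F$. The expression (3) shows that $d\le N$, by Cramer's rule, and that $n_0:=\dim_{\mathbb R}\mathcal W_0\le\min\{q,m+N\}$.

Let $Y$ consist of any $k>m$ rows from $\mathcal W_0$. By Lemma 1(b) and Corollary 8, the space $(\operatorname{im}Y)^\perp$ has $\delta\le8N$. Its dimension is at least $k-m$. Hence the rows of $Y$ satisfy a nontrivial relation of degree at most $8N/(k-m)$.

Put $t_j:=2^{j-1}\lceil N/q\rceil$, and let $J$ be the number of $j\ge1$ with $t_j\le d$. Then

$$J\le1+\log_2q,\qquad\sum_{j=1}^Jt_j\le2d,\qquad d<t_{J+1}.$$

Repeated use of Lemma 11 gives real spaces $\mathcal W_0\supseteq\dots\supseteq\mathcal W_J$ whose dimensions satisfy $n_j\le m+1+8N/t_j$ for $j\ge1$. If the rows of $Y_j$ form a basis of $\mathcal W_j$, then

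$$a_jY_{j-1}=\Phi_jY_j,$$

where $a_j\ne0$ and $\Phi_j$ are polynomial of degree at most $t_j$. With $c:=a_1\cdots a_J$, we obtain $cY_0=\Phi_1\cdots\Phi_JY_J$.

Produce $Y_J$ from $I_m$ and then multiply by $\Phi_J,\dots,\Phi_1$ in turn. By (10), this gives a chain for $cY_0$ of length at most

$$(m+n_J)d+\sum_{j=1}^J(n_{j-1}+n_j)t_j\le md+n_0t_1+3\sum_{j=1}^Jn_jt_j\le(2+24J)N+14md,$$

where we used $n_0t_1\le2N+m$. Its rows have degree at most $3d$. By Lemma 12, another $3md$ rows suffice to produce $Y_0$, and hence $F$. □

## 6. An example

We show that the logarithmic factor in Theorem 10 is necessary, and that the nominal point in the LFT form of Theorem 2 cannot be prescribed.

Let $m=1$, $d=2^h-1$ with $h\ge1$, and $S=\{(0,0)\}\cup\{(i,d-i)\mid0\le i\le d\}$. One coordinate axis and a staircase connect $S$, so Theorem 9 gives $\operatorname{ord}F_S\le3d$.

**Proposition 13.** *Every dilation of this $F_S$ that is regular at the origin has size*
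$$s\ge\tfrac14(d+1)\log_2(d+1).$$

*Proof.* Let $U$ be the real span of the entries of $M$, regarded as power series at the origin. Write $H=H_0+\theta_1H_1+\theta_2H_2$. By regularity, a real vector $v$ with $v^{\mathrm T}M(0)=0$ has the form $v=H_0\gamma$. Then

$$v^{\mathrm T}M=-\gamma^{\mathrm T}(\theta_1H_1+\theta_2H_2)^{\mathrm T}M .$$

Since $1\in U$, this gives $U\subseteq\mathbb R+\theta_1U+\theta_2U$.

Let $\mathcal H_j$ be the space of forms of degree $j$, and let $U_j$ be the real span of $\mathcal H_jU$. By iteration, every element of $U$ is the sum of a polynomial of degree less than $j$ and an element of $U_j$. Elements of $U_j$ vanish to order at least $j$, and $\mathcal H_d\subseteq U$. Hence $\mathcal H_d\subseteq U_j$ for $j\le d$. It follows that $\mathcal H_{d+i}\subseteq U_j$ for $0\le i\le j\le d$.

For $t=1,2,4,\dots,2^{h-1}$, we have

$$U_{2t-1}=\theta_1^tU_{t-1}+\theta_2^tU_{t-1}.$$

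Both summands contain the $t$ independent spaces $\theta_1^t\theta_2^t\mathcal H_{d+i-t}$, $0\le i<t$, each of dimension at least $(d+1)/2$. Therefore

$$\frac{\dim_{\mathbb R}U_{2t-1}}{2t}\le\frac{\dim_{\mathbb R}U_{t-1}}{t}-\frac{d+1}{4}.$$

Adding these $h$ inequalities gives $s\ge\dim_{\mathbb R}U_0\ge h(d+1)/4$. □

An LFT (3) of size $N$ about the origin gives a dilation of size $N+1$ that is regular there, with $H^{\mathrm T}=[-\Delta B_0\ \ \ I-\Delta A_0]$. Thus the minimal LFT size of $F_S$ is at most $3d$ about almost every point, but at least of order $d\log d$ about the origin.

## 7. Conclusion

For two commuting parameters, the left and right minimal indices determine the minimal descriptor order of every rational matrix up to an absolute constant. They also lead to a realization within that constant in polynomially many arithmetic operations. The lower bound holds for any fixed number of parameters and shows that the Steiner construction of Oishi and Isaka is optimal for monomials up to a logarithmic factor.

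We have not obtained a constant-factor characterization when regularity is required at a prescribed point or on a prescribed region. Section 6 shows that such a characterization needs an invariant other than $\Lambda$. By Remark 6, the same is true for three or more parameters.
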